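# Hardness of step size selection in curbing risk contagion

Claude

*Autonomous unpublished manuscript*

**Keywords:** Financial network; Risk contagion; Liquidation scheme; Policy iteration; Line search; Computational complexity

**Abstract.** Ye, Xue, Gao, and Cao (2018) curb contagion in an Eisenberg–Noe network by changing its liquidation matrix. Their algorithm picks a direction by policy iteration and then looks for the best step along it. We show that this one-dimensional search is intractable, although the full problem is a linear program. All our results concern networks of $n$ banks with positive outside liabilities and rational data written in binary. In the first iteration, with a uniquely determined direction, the search segment can meet $2^{n/2-O(1)}$ different default sets. Unless P = NP, no polynomial time rule secures even a $2^{-\mathrm{poly}(n)}$ fraction of the best gain on this segment. For general directions we find a sharp threshold. A direction of rank one meets at most $2n+1$ default sets and can be searched in polynomial time. At rank two, it is NP-hard to approximate the least loss within $2^{\mathrm{poly}(n)}$, or the least number of defaults within $n^{1-\theta}$ for any fixed $\theta>0$. This holds even if only two banks depart slightly from pro rata payment. The total payment, in contrast, has a fully polynomial approximation scheme on every segment.

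## 1. Introduction

The way a default bank divides its assets affects how far its losses spread. In the model of Eisenberg and Noe (2001), the division is pro rata. Ye, Xue, Gao, and Cao (2018) let a central bank (CB) choose the liquidation matrix so as to maximize the total payment. Their algorithm uses policy iteration to find a new matrix $P'$ from the current matrix $P$. Since the default set may change between the two, it then searches the segment $(1-\delta)P+\delta P'$ for the best step $\delta$.

This search is also a policy question. A CB that is concerned with fairness may announce one alternative to pro rata payment and decide only how far to move toward it. With a single number to choose, one might hope to list the steps at which banks change status and to optimize between them. We determine how far such an improvement of the method can go.

Optimizing all payments freely is easy. Calafiore, Fracastoro, and Proskurnikov (2021) do so by linear programming, and Bertschinger, Hoefer, and Schmand (2020) by network flows. The hardness results closest to ours in this field use an additional feature, such as a discrete ranking of contracts (Bertschinger et al., 2020), removal of debts (Kanellopoulos, Kyropoulou, & Zhou, 2022), bankruptcy costs (Jackson & Pernoud, 2020), or credit default swaps (Schuldenzucker, Seuken, & Battiston, 2017). Our networks have only ordinary debts, no default costs, and one continuous decision.

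Outside finance, one nonconvex degree of freedom is known to cause NP-hardness (Matsui, 1996; Pardalos & Vavasis, 1991). Sugishita and Carvalho (2025) prove that bilevel linear programming is NP-complete with one leader variable, by storing a truth assignment in its digits. We use that idea too. For Markov decision problems with a fixed number of parameters, Junges, Katoen, Pérez, and Winkler (2021) prove membership in NP.

These results do not settle the present problem. The reductions use linear constraints with arbitrary signs, whereas one bank's deficit can only increase another's. Moreover, we cannot choose the direction of Ye et al.: their rule sends almost all interbank payments toward a single bank. We overcome the first obstacle with a recursion that doubles the number of default sets using nonnegative weights only. We overcome the second with eight auxiliary banks, which make the algorithm's own direction drive that recursion.

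Section 2 formulates the problem. Section 3 proves lower bounds for the algorithm's direction (Theorem 1) and for directions involving two banks (Theorem 2), followed by two complementary algorithms (Theorems 3 and 4). Section 4 gives an example, and Section 5 concludes.

## 2. Problem formulation

### 2.1. A brief review

Vectors are rows, except for the column of ones $e$. We write $y^+=\max[y,0]$, and $\|\cdot\|$ is the $\ell_1$ norm.

Bank $i$ has outside assets $\alpha_i\ge0$. It owes $L_{i,j}$ to bank $j$ and $b_i$ to outside creditors. Throughout, $b_i>0$ and all data are rational numbers written in binary. Put $l_i=b_i+\sum_jL_{i,j}$ and $r_{i,j}=L_{i,j}/l_i$. We call $r_{i,j}$ a *share*. Any $l>0$, any $\alpha\ge 0$, and any nonnegative $R=(r_{i,j})$ with zero diagonal and row sums below one specify a network.

A *liquidation scheme* is a nonnegative matrix $P$ with zero diagonal and row sums $c_i=1-b_i/l_i$. The pro rata scheme is $R$. The clearing vector of $P$ is the unique solution of

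$$x=\min[l,\ \alpha+xP]. \tag{1}$$

It is also the greatest solution of

$$0\le x\le l,\qquad x\le\alpha+xP, \tag{2}$$

so it can be computed by linear programming (Eisenberg & Noe, 2001). The total payment is $\eta=xe$, the loss is $le-\eta$, and the default set is $D=\{i:x_i<l_i\}$. The schemes with a given default set form a *region*.

Maximizing $\eta$ over all schemes is a linear program. As in Calafiore et al. (2021), one takes the payments $F_{i,j}=x_ip_{i,j}\ge 0$, $i\ne j$, as variables. Then (2) and the conditions $\sum_jF_{i,j}=c_ix_i$ are linear.

### 2.2. The step size problem

Algorithm 1 of Ye et al. (2018) starts at $P=R$. It computes the depths $\rho_i$ of the default banks from

$$\rho_i=1+\sum_{j\in D}p_{i,j}\rho_j,\qquad i\in D. \tag{3}$$

Its Step 3 selects a scheme $P'$ in which each row $i$ maximizes $\sum_{j\in D}p'_{i,j}\rho_j$. We call such a scheme *greedy*. Its Step 6 seeks the best point of the segment

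$$P(\delta)=P+\delta Q,\qquad Q=P'-P,\qquad 0\le\delta\le1 .$$

Let $\eta(\delta)$ be the total payment under $P(\delta)$. The *gain* of a step is $\Delta(\delta)=\eta(\delta)-\eta(0)$. We study this search both for greedy $P'$ and for a given $P'$.

It is convenient to work with the *deficit* $y=l-\alpha-xP$. By (1), $x=l-y^+$, and bank $i$ defaults exactly when $y_i>0$. We use the following standard facts.

**Lemma 1.** *Let $W\ge0$ be a square matrix with row sums at most $1-\kappa$, where $\kappa>0$. For every real vector $d$, the equation $y=d+y^+W$ has a unique solution $Y(d)$. The map $Y$ is positively homogeneous, its coordinates are convex, and*

$$\|Y(d)-Y(d')\|\le\|d-d'\|/\kappa .$$

**Proof.** The map $y\mapsto d+y^+W$ is a contraction with factor $1-\kappa$. Its iterates from zero are convex and positively homogeneous in $d$, and so is their limit. Two solutions satisfy $\|y-y'\|\le\|d-d'\|+(1-\kappa)\|y-y'\|$. □

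## 3. Complexity of the step size problem

### 3.1. Deficit circuits

A *circuit* is a list of functions of $t\in[0,1]$, called *gates*, of the form

$$y_j=q_j(t)+\sum_{i<j}w_{i,j}\,y_i^+,\qquad q_j(t)=q_{j,0}+q_{j,1}t-a_jt^2, \tag{4}$$

for $j=1,\dots,m$, where $w_{i,j}\ge0$ and $a_j\ge0$. Its *output* is $o(t)=y_m^+(t)$.

Let $\tau_k(t)$ be the distance from $2^kt$ to the nearest even integer. Then $\tau_0=t$ and $\tau_{k+1}=2\min[\tau_k,1-\tau_k]$. This iteration and its connection with the parabola are familiar from neural networks (Telgarsky, 2016; Yarotsky, 2017). Computing it directly uses negative weights, which (4) forbids. We compute instead the pair

$$f_k=1-4\tau_k^2,\qquad g_k=1-4(1-\tau_k)^2 .$$

**Lemma 2.** *For every $k\ge0$,*

$$f_{k+1}=4(f_k^++g_k^+)-3,\qquad g_{k+1}=2(f_k+g_k)+1. \tag{5}$$

*Hence each of $f_k,g_k$ is a concave polynomial of degree at most two plus a nonnegative combination of $f_i^+,g_i^+$, $i<k$. The coefficients are integers with $O(k+1)$ bits.*

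**Proof.** If $\tau_k\le1/2$, then $f_k\ge0\ge g_k$. Otherwise the signs are reversed. Therefore

$$f_k^++g_k^+=\max[f_k,g_k]=1-\tau_{k+1}^2 .$$

Also,

$$f_k+g_k=-2(2\tau_k-1)^2=-2(1-\tau_{k+1})^2 .$$

These identities give (5). The remaining claims follow by induction, since $f_0$ and $g_0$ are concave quadratics. □

For $N\ge1$, we call $f_0,g_0,\dots,f_{N-1},g_{N-1},f_N$ the *counting circuit*. It has $2N+1$ gates.

**Lemma 3.** *At the $2^N$ odd multiples of $2^{-N-1}$ in $[0,1]$, the sign patterns of $(f_0,\dots,f_{N-1})$ are distinct, and $|f_k|\ge2^{-N}$ for all $k<N$. At $t=i/2^N$, the output $f_N^+$ is $1$ for even $i$ and $0$ for odd $i$.*

**Proof.** At a point of the first kind, $\tau_k$ is an odd multiple of $2^{k-N-1}$ for $k\le N$. For $k<N$ this gives $|f_k|\ge|1-2\tau_k|\ge2^{-N}$. It also gives $\tau_N=1/2$. Since $\tau_{k+1}$ and the sign of $f_k$ determine $\tau_k$, the sign pattern determines $t$. Finally, $\tau_N(i/2^N)$ is $0$ for even $i$ and $1$ for odd $i$. □

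**Lemma 4.** *From a 3-CNF formula $\Phi$ one can construct in polynomial time a circuit with integer coefficients and $o(0)=1$, such that:*

*(a) if $\Phi$ is satisfiable, then $o(t)=0$ for some $t\in[0,1]$;*

*(b) otherwise, $o(t)\ge1+t$ for all $t\in[0,1]$.*

**Proof.** Number the variables $1,\dots,k$, and begin with the gates $f_i,g_i$ for $i<4k$. Give variable $i$ the *signal* $f_{4i}$, and give its negation the signal $g_{4i}$. Every signal is at most one. Add the gate

$$h_0=1+t+4t(3-4t).$$

For each clause $C$ with signals $\lambda_1,\lambda_2,\lambda_3$, add the gate

$$h_C=\lambda_1+\lambda_2+\lambda_3+\tfrac12-4(1-t)^2 .$$

These have the form (4) by Lemma 2. The last gate is $h_0^++8\sum_Ch_C^+$. At $t=0$ we have $h_0=1$ and $h_C<0$, so $o(0)=1$.

For (a), fix a satisfying assignment. The map taking $\tau_{4i}$ to $\tau_{4i+4}$ sends each of $[0,1/16]$ and $[15/16,1]$ onto $[0,1]$. Working backward from $i=k$, we find $t\in[15/16,1]$ such that $\tau_{4i}\ge15/16$ for true variables and $\tau_{4i}\le1/16$ for false ones. Each true literal then has signal at most $1-4(15/16)^2<-5/2$. Thus every $h_C$ is negative. Also $h_0\le2-45/16<0$, so $o(t)=0$.

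For (b), if $t\le3/4$, then $h_0\ge1+t$. If $t>3/4$, declare variable $i$ true exactly when $\tau_{4i}>1/2$. Every false literal has a nonnegative signal, and some clause $C$ is violated. For this clause $h_C\ge1/2-1/4$. Hence $o(t)\ge2\ge1+t$. □

### 3.2. From circuits to banks

Take a circuit with $m$ gates and integer coefficients. Let $\Omega$ be one plus the sum of the absolute values of all its weights and coefficients. Put $\sigma=1/(4\Omega)$, and multiply gate $j$ by $\sigma^j$. This replaces $q_j$ by $\sigma^jq_j$ and $w_{i,j}$ by $\sigma^{j-i}w_{i,j}$. From now on, $q_j$ and $w_{i,j}$ denote the scaled data, so that

$$\sum_{i,j}w_{i,j}\le\tfrac14,\qquad \sum_j\big(|q_{j,0}|+|q_{j,1}|+a_j\big)\le\tfrac14 . \tag{6}$$

We keep $o(t)$ for the unscaled output. The scaled output is $s\,o(t)$, where $s=\sigma^m$.

Next we amplify the output. Choose integers $A\ge1$ and $K\ge2$, and put $\kappa=s/(2A)\le 1/8$. The *core* $G$ consists of one bank for each gate and a ring of $K$ further banks:

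- Gate $i$ owes gate $j$ the share $w_{i,j}$.
- The last gate owes the first ring bank the share $1/2$.
- Each ring bank owes the next one the share $1-\kappa$.

Let $W$ be this matrix of shares. Its row sums are at most $1-\kappa$. Set $q_j=0$ on the ring, and let $y^\circ(t)$ solve $y^\circ=q(t)+(y^\circ)^+W$.

On the gates, $y^\circ$ equals the scaled circuit. By (6), the positive parts of these coordinates sum to at most one. On the ring, the coordinates are all positive if $o(t)>0$, and all zero otherwise. Their sum $\Sigma$ satisfies $\Sigma=s\,o(t)/2+(1-\kappa)\Sigma$, so $\Sigma=A\,o(t)$. Consequently,

$$A\,o(t)\le (y^\circ(t))^+e\le A\,o(t)+1. \tag{7}$$

To complete the balance sheets, we will choose $\alpha_G\ge0$ and a vector $u$ with $\alpha_G+u>0$, and set

$$l_G=(\alpha_G+u)(I-W)^{-1}>0 . \tag{8}$$

Suppose that the core receives a vector $v$ of payments from other banks, and that its internal shares are $(1-\chi)W$. Its deficit is $y=l_G-\alpha_G-v-(1-\chi)x_GW$. By (8) and $x_G=l_G-y^+$, this becomes

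$$y=(u-v+\chi\,x_GW)+y^+W. \tag{9}$$

It remains to make the first bracket close to a positive multiple of $q(t)$.

### 3.3. The direction chosen by the algorithm

For $j\in G$, take $\alpha_j=1/|G|$ and

$$u_j=|q_{j,0}|+|q_{j,1}|+a_j,\qquad \mu_j=u_j-q_{j,0},\qquad \nu_j=u_j-q_{j,1}-a_j .$$

Then $\mu,\nu\ge0$. By (6) and (8), we have $\mu e\le 1/2$, $\nu e\le1/2$, $ae\le1/4$, and $l_Ge\le2/\kappa$. A direct calculation gives

$$u_j-\frac{q_j(t)}{1+t}=\mu_j\,\frac1{1+t}+\nu_j\,\frac t{1+t}+a_j\,t . \tag{10}$$

Put $M=4/\kappa^3$ and add the following eight banks. All remaining liabilities are owed outside the network. Every row sum is below one.

| Bank | $l$ | $\alpha$ | Shares under $R$ |
|---|---|---|---|
| $B$ | $2M^4$ | $2M^4$ | $1/2$ to $T$ |
| $T$ | $2M^4$ | $0$ | none |
| $H$ | $M^3$ | $0$ | $1-3M^{-3}$ to $Z$; $M^{-3}$ to each of $U_1,U_2$; $a_jM^{-3}$ to gate $j$ |
| $Z$ | $1$ | $M^{-2}/2$ | $1-M^{-2}$ to $H$ |
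| $S_1,S_2$ | $2M$ each | $1$ each | $1-1/M$ to each other; $\mu_j/M$ from $S_1$ to gate $j$ |
| $U_1,U_2$ | $2M$ each | $0$ | $1-1/M$ to each other; $\nu_j/M$ from $U_1$ to gate $j$ |

Banks $H$ and $Z$ fix the greedy direction. At a step $\delta=t/M$, banks $S_1$, $U_1$ and $H$ supply the three terms of (10). The large changes in auxiliary payments cancel in $\eta$, so that the ring determines the gain.

**Lemma 5.** *In this network the greedy scheme at $R$ is unique. Every bank other than $H$ pays its whole interbank share to $H$, and $H$ pays its whole interbank share to $Z$.*

**Proof.** Under $R$ we have $x_H\le(1-M^{-2})x_Z$ and $x_Z\le M^{-2}/2+x_H$. Thus $x_H,x_Z\le1/2$, and both banks default.

The other banks owe nothing to $H$ or $Z$, and their row sums are at most $1-1/(2M)$. By (3), those in default have depth at most $2M$. This bound holds however banks with zero deficit are classified.

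For the remaining two banks, (3) gives

$$\rho_Z=1+(1-M^{-2})\rho_H,\qquad \rho_H\ge1+(1-3M^{-3})\rho_Z .$$

It follows that

$$\rho_H\ge\frac{2-3M^{-3}}{M^{-2}+3M^{-3}}>M^2 .$$

Hence $\rho_H-\rho_Z=M^{-2}\rho_H-1>0$ and $\rho_Z>M^2>2M$. Each greedy row puts all its mass on the deepest default bank other than its own. □

**Lemma 6.** *On the segment from $R$ to the greedy scheme, $\eta(\delta)\le\eta(1/M)$ for $\delta\ge1/M$. For $\delta=t/M$ with $t\in[0,1]$, the deficit $y$ of the core satisfies*

$$\Big\|y-\frac{y^\circ(t)}{1+t}\Big\|\le\kappa . \tag{11}$$

*Moreover, for these $t$ and $\eta_0=3M^4+2M+l_Ge$,*

$$\Big|\eta(t/M)-\eta_0+\frac{A\,o(t)}{1+t}\Big|\le20. \tag{12}$$

**Proof.** Write $t=M\delta$. By Lemma 5,

$$x_j=\min\Big[l_j,\ \alpha_j+(1-\delta)\sum_ix_ir_{i,j}\Big],\qquad j\ne H,Z. \tag{13}$$

Bank $B$ always pays $2M^4$, of which $tM^3$ goes to $H$. Also $x_T=M^4-tM^3$.

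If $t\ge1$, then $H$ pays in full, and therefore so does $Z$. With these two payments fixed, (13) is the fixed point equation of a monotone contraction that is nonincreasing in $\delta$. Its solution is thus nonincreasing in $\delta$. This proves the first claim.

Now let $t\le1$, so that $\delta\le1/M$. The core and the banks $S_i,U_i$ have total liabilities at most $9M$. They therefore pay at most $9$ to $H$, while $Z$ pays at most $1$. Hence

$$tM^3\le x_H\le\min[M^3,\ tM^3+10]. \tag{14}$$

Put $t'=(1-\delta)x_H/M^3$. Then $0\le t'\le1$ and $|t'-t|\le1/M$.

Since $1-(1-\delta)(1-1/M)=(1+t-\delta)/M$, equation (13) gives

$$x_{S_1}=x_{S_2}=\frac M{1+t-\delta},\qquad x_{U_1}=x_{U_2}=\frac{Mt'}{1+t-\delta}.$$

Indeed, $\delta\le t$, so these values are at most $M$ and no liability bound is reached. They satisfy

$$\Big|\frac{x_{S_1}}M-\frac1{1+t}\Big|\le\frac1M,\qquad \Big|\frac{x_{U_1}}M-\frac t{1+t}\Big|\le\frac2M. \tag{15}$$

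From the auxiliary banks, core bank $j$ receives

$$v_j=\mu_j\,\frac{(1-\delta)x_{S_1}}M+\nu_j\,\frac{(1-\delta)x_{U_1}}M+a_j\,t' .$$

The multipliers of $\mu_j,\nu_j,a_j$ are each within $3/M$ of those in (10). Thus

$$\Big\|u-v-\frac{q(t)}{1+t}\Big\|\le\frac3M\cdot\frac54\le\frac4M .$$

In (9) we have $\chi=\delta$ and $\|\delta x_GW\|\le2/(\kappa M)$. The first bracket of (9) therefore differs from $q(t)/(1+t)$ by at most $4/(\kappa M)=\kappa^2$ in norm. Lemma 1 gives (11).

Finally, we add up the payments:

- Bank $B$ pays $2M^4$, and $Z$ pays at most $1$.
- By (14), $x_T+x_H$ is within $10$ of $M^4$.
- By (15), the four banks $S_i,U_i$ together pay within $6$ of $2M$.
- By (7) and (11), the core pays within $2$ of $l_Ge-A\,o(t)/(1+t)$.

This proves (12). □

**Theorem 1.** *Consider networks whose greedy scheme $P'$ at $R$ is unique, and the segment from $R$ to $P'$.*

*(a) For each $N\ge1$ there is such a network, with $2N+11$ banks and data of length polynomial in $N$, for which the segment meets at least $2^N$ regions. On it, $\eta$ has at least $2^{N-1}$ local maxima separated by smaller values.*

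*(b) Fix an integer $\gamma\ge1$. Unless* P = NP, *no polynomial time algorithm finds, for every such network with $n$ banks, a step $\delta$ satisfying*

$$\Delta(\delta)\ge2^{-n^\gamma}\max_{0\le\delta'\le1}\Delta(\delta').$$

**Proof.** For (a), use the counting circuit with $K=2$ and $A=2^{N+7}$. Consider the $2^N$ points of Lemma 3. The coordinates of $y^\circ/(1+t)$ belonging to $f_0,\dots,f_{N-1}$ have absolute value at least $s2^{-N-1}>\kappa$ there. By (11), the actual deficits have the same signs. The default sets at these points are therefore distinct.

Next take $t=i/2^N$. By (12), $\eta\ge\eta_0-20$ for odd $i$, and $\eta\le\eta_0-A/2+20<\eta_0-20$ for even $i$. Since $\eta$ is continuous, it has a local maximum strictly between any two consecutive even points.

For (b), use the circuit of Lemma 4 with $K=2$. The number of banks $n=m+10$ does not depend on $A$. Choose $A=40(2^{n^\gamma}+2)$. All data have polynomial length and can be computed in polynomial time. Since $o(0)=1$, (12) gives

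$$\Big|\Delta(t/M)-A\Big(1-\frac{o(t)}{1+t}\Big)\Big|\le40,\qquad 0\le t\le1 .$$

If $\Phi$ is unsatisfiable, then $\Delta\le40$ on $[0,1/M]$, and hence on $[0,1]$ by Lemma 6. If $\Phi$ is satisfiable, then

$$\max\Delta\ge A-40>40\cdot2^{n^\gamma}.$$

A step with the stated guarantee thus has gain above $40$ exactly when $\Phi$ is satisfiable. Its gain can be computed from (2), so the algorithm would decide 3-SAT in polynomial time. □

### 3.4. Directions that involve two banks

The greedy scheme is far from pro rata payment, and it may pay banks that hold no claim. The difficulty remains when both features are removed.

For $0<\varepsilon\le1$, call $P'$ an *$\varepsilon$-adjustment* if it has the following three properties:

- It differs from $R$ in at most two rows.
- It satisfies $|p'_{i,j}-r_{i,j}|\le\varepsilon r_{i,j}$ for all $i,j$.
- Along the segment from $R$ to $P'$, no payment $x_ip_{i,j}(\delta)$ exceeds the claim $L_{i,j}$.

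**Theorem 2.** *Fix a rational $\varepsilon\in(0,1]$, an integer $\gamma\ge1$, and $\theta\in(0,1)$. For segments from $R$ to an $\varepsilon$-adjustment:*

*(a) a segment can meet $2^N$ regions in a network of $2N+6$ banks;*

*(b) it is NP-hard to approximate the least loss on the segment within a factor $2^{n^\gamma}$;*

*(c) it is NP-hard to approximate the least number of default banks on the segment within a factor $n^{1-\theta}$.*

**Proof.** Start from the core of Section 3.2, and define

$$\xi_j=-\frac{q_{j,1}}\varepsilon-\frac{2a_j}{\varepsilon^2},\qquad X=4\Big(\varepsilon^{-2}+\sum_j|\xi_j|\Big).$$

Add three banks $S,V,T$. Bank $T$ has $l_T=\alpha_T=1$ and no interbank debts.

Bank $S$ has $\alpha_S=X$, $l_S=2X$, and no claims. It therefore always pays $X$. Choose its shares at step $\delta$ so that it pays

- $\varepsilon^{-2}(1+\varepsilon\delta)$ to $V$;
- $|\xi_j|+\varepsilon\xi_j\delta$ to gate $j$;
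- $\varepsilon^{-2}(1-\varepsilon\delta)+\sum_j(|\xi_j|-\varepsilon\xi_j\delta)$ to $T$.

These amounts sum to $X/2$.

Bank $V$ has $\alpha_V=0$ and $l_V=4\varepsilon^{-2}$, so it pays all that it receives. Its share to gate $j$ is $a_j(1+\varepsilon\delta)$, and its share to $T$ is $(1-\varepsilon\delta)\sum_ja_j$. These shares sum to $2ae\le1/2$.

All shares are nonnegative and affine in $\delta$, with constant row sums below one. Let $R$ and $P'$ be their values at $0$ and $1$. Only rows $S$ and $V$ change, and each entry changes by at most a fraction $\varepsilon$. These two banks pay at most half their liabilities, while no share more than doubles. Hence no claim is overpaid, and $P'$ is an $\varepsilon$-adjustment.

From $S$ and $V$, core bank $j$ receives

$$v_j=a_j\varepsilon^{-2}(1+\varepsilon\delta)^2+|\xi_j|+\varepsilon\xi_j\delta=u_j-q_j(\delta),$$

where we now set $u_j=a_j\varepsilon^{-2}+|\xi_j|+q_{j,0}$. Take $\alpha_j=1$ on the core. Then $\alpha_G+u>0$ by (6), and (8) defines $l_G$. Equation (9) with $\chi=0$ shows that the deficit of the core is exactly $y^\circ(\delta)$.

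Part (a) now follows from Lemma 3 with $K=2$.

For the other parts, use the circuit of Lemma 4. Put $E=X+4\varepsilon^{-2}+1$, which depends on neither $A$ nor $K$. By (7),

$$A\,o(\delta)\le le-\eta(\delta)\le A\,o(\delta)+E.$$

The least loss is thus at most $E$ if $\Phi$ is satisfiable, and at least $A$ otherwise. Taking $K=2$ and $A=\lceil2^{n^\gamma}E\rceil+1$ proves (b).

If $\Phi$ is satisfiable, some step leaves at most $m+2$ banks in default. Otherwise, all $K$ ring banks default at every step. Take $A=1$ and $K=(2m+5)^{\lceil1/\theta\rceil}$. Then $n=m+K+3\le2K$ and $K>(m+2)n^{1-\theta}$, which proves (c). □

### 3.5. What remains tractable

The directions in Theorem 2 have rank at most two. This cannot be lowered in parts (a) and (b), unless P = NP in the latter case. In particular, the loss is easy to minimize when only one bank changes its scheme.

**Theorem 3.** *If $Q=P'-P$ has rank at most one, the segment meets at most $2n+1$ regions. A step that maximizes $\eta$ can be found by solving two linear programs.*

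**Proof.** Write $Q=\phi^T\psi$. Then $xP(\delta)=xP+\zeta\psi$, where $\zeta=\delta\,x\phi^T$ is a scalar. The deficit satisfies

$$y=(l-\alpha-lP-\zeta\psi)+y^+P .$$

Regard this as an equation for each real $\zeta$. By Lemma 1, each $y_j$ is convex in $\zeta$, so $\{\zeta:y_j\le0\}$ is an interval. Each bank therefore changes status at most twice as $\zeta$ increases. At most $2n+1$ default sets occur.

By (2), $\max_\delta\eta(\delta)$ is the maximum of $xe$ subject to

$$0\le x\le l,\qquad x\le\alpha+xP+\zeta\psi,$$

and either $0\le\zeta\le x\phi^T$ or $x\phi^T\le\zeta\le0$. Each alternative is a linear program. From the better solution, take $\delta=\zeta/(x\phi^T)$, or $\delta=0$ if the denominator vanishes. □

Theorems 1 and 2 concern the gain and the loss. No comparable lower bound holds for the total payment. The proof below uses a positive-coefficient argument familiar from the perturbation theory of Markov chains (cf. O'Cinneide, 1993).

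**Theorem 4.** *For any segment and any rational $\varepsilon\in(0,1)$, a step with $\eta(\delta)\ge(1-\varepsilon)\max\eta$ can be found in time polynomial in the input length and $1/\varepsilon$. Unless* P = NP, *$1/\varepsilon$ cannot be replaced by $\log(1/\varepsilon)$.*

**Proof.** For any set $D$ of banks, let $\bar P$ be $P(\delta)$ with the columns outside $D$ set to zero. Let $\beta$ equal $\alpha$ on $D$ and $l$ elsewhere. By (1), $x\le\beta+x\bar P$, with equality for the true default set. Since $(I-\bar P)^{-1}\ge0$,

$$\eta(\delta)=\min_D\frac{\beta\,\mathrm{adj}(I-\bar P)\,e}{\det(I-\bar P)} . \tag{16}$$

For every scheme, the numerator is nonnegative and the denominator is positive. Both are affine in each row of the scheme. Any matrix that takes each row from $P$ or from $P'$ is again a scheme. Expanding row by row therefore writes both as nonnegative combinations of the terms $\delta^k(1-\delta)^{n-k}$.

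Put $\omega=\delta/(1-\delta)$. Each fraction in (16) is then a ratio of polynomials in $\omega$ with nonnegative coefficients and degree at most $n$. Increasing $\omega$ by a factor of at most $1+\varepsilon/n$ thus retains at least a fraction $(1+\varepsilon/n)^{-n}\ge1-\varepsilon$ of $\eta$.

It remains to treat the ends of the segment. Let $\kappa_0=\min_ib_i/l_i$ and $\underline\eta=\sum_i\min[\alpha_i,l_i]$. Always $\eta\ge\underline\eta$, and if $\underline\eta=0$ then $\eta$ is identically zero. Assume $\underline\eta>0$. By (1), the clearing vectors at steps $\delta$ and $\delta'$ satisfy

$$\|x-x'\|\le(1-\kappa_0)\|x-x'\|+2|\delta-\delta'|\,le .$$

Put $\delta_0=\varepsilon\kappa_0\underline\eta/(2le)$. If an optimal step is within $\delta_0$ of an endpoint, that endpoint loses at most $\varepsilon\underline\eta$. Otherwise, the optimal $\omega$ lies in $[\delta_0,1/\delta_0]$.

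It therefore suffices to test both endpoints and the values $\omega=\delta_0(1+\varepsilon/n)^k$, up to the first one above $1/\delta_0$. This requires $O((n/\varepsilon)\log(1/\delta_0))$ linear programs, each of size polynomial in the input length and $1/\varepsilon$.

For the last claim, apply the algorithm with $\varepsilon=1/(le)$ to the networks in the proof of Theorem 1(b). It would find the best gain to within one, which decides satisfiability. □

## 4. Example

We illustrate recursion (5) with eight banks. To keep the numbers small, we do not require the direction to be an $\varepsilon$-adjustment.

**Example 1.** The banks are $S,V,T$ and $1,\dots,5$. Let $l_S=l_V=2560$, $l_T=1$, and

$$(l_1,\dots,l_5)=(64,\ 320,\ 168,\ 104,\ 133).$$

The only outside assets are $\alpha_S=2560$ and $\alpha_T=1$. The shares at step $\delta$ are as follows:

- Bank $S$ pays $\delta/2$ to $V$, $(1-\delta)/5$ to bank 2, $(1-\delta)/20$ to bank 4, and $(1-\delta)/4$ to $T$.
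- Bank $V$ pays $\delta/5$ to each of banks 1 and 2, $\delta/10$ to bank 4, and $(1-\delta)/2$ to $T$.
- Banks 1 and 2 each pay $1/2$ to bank 3.
- Banks 3 and 4 each pay $1/2$ to bank 5.

By (5), the deficits of banks $1,\dots,5$ are $64f_0,\ 64g_0,\ 8f_1,\ 8g_1,\ f_2$, evaluated at $t=\delta$. Some clearing payments are shown below.

| $\delta$ | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ |
|---|---|---|---|---|---|
| $0$ | 0 | 320 | 160 | 104 | 132 |
| $1/4$ | 16 | 320 | 168 | 104 | 133 |
| $1/2$ | 64 | 320 | 168 | 96 | 132 |
| $3/4$ | 64 | 272 | 168 | 104 | 133 |
| $1$ | 64 | 256 | 160 | 104 | 132 |

Bank 5 is solvent exactly on $[1/8,3/8]\cup[5/8,7/8]$, so its status changes four times. Each further stage of (5) adds two banks and doubles this number. □

## 5. Conclusion

The step size search of Ye et al. (2018) is NP-hard, while the problem it serves is a linear program. Already in the first iteration, the segment can meet exponentially many regions, and the best gain cannot be approximated within $2^{\mathrm{poly}(n)}$ unless P = NP. For general directions, minimizing the loss becomes hard exactly at rank two. Tying the schemes of two banks to one parameter can thus make the CB's task intractable.

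These are worst-case results. The constructions use balance sheets of exponentially different sizes, although their binary descriptions have polynomial length. The results do not prevent finding some improving step by backtracking, and they do not bound the number of iterations. It remains open whether the largest number of regions on a segment is closer to $2^{n/2}$ or to the trivial bound $2^n$.
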